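# Lifelong Learning with Low-Rank Structure: Optimal Sample Complexity by Residual-Based Task Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In lifelong learning, $m$ tasks arrive one at a time, and each must be learned before the next is seen. Balcan, Blum and Vempala [COLT 2015] studied the basic case of halfspaces over isotropic log-concave distributions on $\mathbb R^d$, with normals in an unknown $k$-dimensional subspace. Cao, Liu and Vempala [AISTATS 2022] showed that $\tilde O(dk^{1.5}/\varepsilon+mk/\varepsilon)$ examples suffice for error $\varepsilon$. Counting parameters suggests $(dk+mk)/\varepsilon$, and the optimal bound has remained open.

We show that, for constant confidence on each task, the optimal sample complexity is
$$\Theta\left(\frac{d\min\{m,\;k\log(1/\varepsilon)\}+mk}{\varepsilon}\right),$$
and that it is attained in polynomial time. Thus the extra factor $\sqrt k$ can be removed, while a factor $\log(1/\varepsilon)$ is unavoidable. The algorithm resembles residual-based row selection, with tasks in place of data points. We also show that the logarithm is the price of seeing each task only once: it disappears when tasks can be revisited, and it does not affect the number of labels needed by an active learner.

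## 1 Introduction

Learning systems are often asked to solve a long series of related problems. They become cheaper to train over time because features acquired for early problems can be reused for later ones. However, a deployed learner does not choose the order of its tasks. It must finish the current task without knowing which features will matter later, and it may have no way to return for more data. This leads to a basic question:

> How many examples are needed to learn a stream of tasks that share an unknown low-dimensional representation?

Balcan, Blum and Vempala [BBV15] formalized the question for $m$ halfspaces in $\mathbb R^d$ whose normals span at most $k$ dimensions. Learning each task separately costs $\Theta(dm/\varepsilon)$ examples [Lon95, BL13]. Their algorithm first tries each task in the span of the stored classifiers, and learns it from scratch if this fails. It uses $\tilde O(dk^2/\varepsilon^2+mk/\varepsilon)$ examples.

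Cao, Liu and Vempala [CLV22] improved the bound to $\tilde O(dk^{1.5}/\varepsilon+mk/\varepsilon)$. They also gave a matching lower bound for algorithms that use a single-task learner as a black box. The factor $\sqrt k$ has a natural source. Stored classifiers are inexact, and their errors can add up when a new task is expressed as a combination of them.

Two questions remained. Must an efficient learner pay for this accumulation of errors? And can any learner reach the parameter count $(dk+mk)/\varepsilon$? We show that the answer to both is no.

## 2 Methodology and Contributions

Our algorithm resembles the data selection method of Cohen-Addad, Kunapuli, Mirrokni, Nikdan, Woodruff and Zhou [CKM+26]. They split each point into its projection onto the span of a few selected rows and a residual. Expensive loss evaluations are then allocated at random, according to a score with a low-rank term and a residual term. The error is charged to the cost of the best rank-$k$ approximation.

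In our setting, tasks are the rows. The expensive operation is learning a task in all $d$ dimensions, and we call such a task a *landmark*. A task becomes a landmark with a baseline probability of about $k/d$, and this probability rises when tests indicate a large residual. A sketch of rank below $2k$ summarizes the landmarks. Its residuals are charged to those of the best $k$-dimensional subspace, on a logarithmic scale and with a constant factor. Landmarks therefore need accuracy only $\Theta(\varepsilon)$.

Throughout, $2\le k\le d$, $m\ge1$, $0<\delta<1$, and $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0\le 1/40$.

**Assumption 2.1.**

- (a) Task $t$ has a unit vector $a_t\in\mathbb R^d$ and an unknown isotropic log-concave distribution $D_t$. Its examples are independent pairs $(x,\operatorname{sign}\langle a_t,x\rangle)$ with $x\sim D_t$.
- (b) The vectors $a_1,\dots,a_m$ lie in an unknown subspace $V$ of dimension at most $k$.

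**Interpretation of the assumption.** This is the model of [BBV15]. The distributions may differ between tasks, and the order is arbitrary. There is no task diversity or condition number assumption, so a direction of $V$ may first appear faintly and become important much later.

Our first result is the following. We write $\ln_+x=\max\{0,\ln x\}$.

**Theorem 2.2 (Sample Guarantee for Lifelong Learning).** *Under Assumption 2.1, Algorithm 1 runs in polynomial time, keeps a representation of dimension less than $2k$, and learns each task to error at most $\varepsilon$ with probability at least $1-\delta$. Its expected total number of examples is*
$$O\left(\frac{d\min\{m,\;k\log(1/\varepsilon)\}+m\,(k+\log(1/\delta))}{\varepsilon}\right).$$
*Without part (b) of the assumption, the same holds with $k\log(1/\varepsilon)+\Lambda_k$ in place of $k\log(1/\varepsilon)$. Here, for an absolute constant $c_0>0$,*
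$$\Lambda_k=\min_{\dim V\le k}\ \sum_{t=1}^m\ln_+\frac{\operatorname{dist}(a_t,V)}{c_0\varepsilon}.$$

The quantity $\Lambda_k$ plays the role of the rank-$k$ approximation cost in [CKM+26]. Tasks within $c_0\varepsilon$ of $V$ contribute nothing to it, and an arbitrary outlier contributes $O(\log(1/\varepsilon))$.

The matching lower bound applies to all learners. They may be inefficient, output classifiers other than halfspaces, store all their data, and choose sample sizes adaptively.

**Theorem 2.3 (Matching Lower Bound).** *Let every $D_t$ be the standard Gaussian. Suppose that, on every sequence satisfying Assumption 2.1, a lifelong learner learns each task to error at most $\varepsilon$ with probability at least $0.9$. Then on some such sequence its expected total number of examples is*
$$\Omega\left(\frac{d\min\{m,\;k\log(1/\varepsilon)\}+mk}{\varepsilon}\right).$$

The two theorems determine the sample complexity up to absolute constants for $\delta=0.1$. To make all $m$ classifiers correct simultaneously, replace $\delta$ by $\delta/m$. The bounds then still match whenever $\log(m/\delta)=O(k)$.

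The next two results locate the source of the logarithm. Their lower bounds use the same success criterion and expected cost as Theorem 2.3.

**Theorem 2.4 (Sample Guarantee with Revisits).** *Under Assumption 2.1, there is a polynomial-time learner that makes $O(\log(1/\varepsilon))$ passes over the tasks and, with probability at least $1-\delta$, learns all of them to error at most $\varepsilon$ from*
$$O\left(\frac{d\min\{m,k\}+m\,(k+\log(m/\delta))}{\varepsilon}\right)$$
*examples. With any number of passes, $\Omega((d\min\{m,k\}+mk)/\varepsilon)$ examples are necessary.*

For example, take $m=\lceil k\log(1/\varepsilon)\rceil$ and $d$ large. A learner that may revisit tasks needs $\Theta(dk/\varepsilon)$ examples. A lifelong learner needs $\Theta(dm/\varepsilon)$, as many as if the tasks were unrelated.

**Theorem 2.5 (Label Guarantee for Active Lifelong Learning).** *Let $L=\log(m\log(1/\varepsilon)/\delta)$. Under Assumption 2.1, there is a polynomial-time active lifelong learner that, with probability at least $1-\delta$, learns all tasks to error at most $\varepsilon$ using*
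$$O\big((d\min\{m,k\}+m(k+L))\log(1/\varepsilon)\big)$$
*labels and $O\big((d\min\{m,k\log(1/\varepsilon)\}+m(k+L))/\varepsilon\big)$ unlabeled points. Even with revisits, $\Omega((d\min\{m,k\}+mk)\log(1/\varepsilon))$ labels are necessary.*

When $L=O(k)$, this learner is optimal in both labels and unlabeled points, and revisits would save only a constant fraction of its labels.

## 3 Related Works

**Lifelong and multi-task learning.** The closest works are [BBV15, CLV22]. The outline of trying the current representation before learning from scratch is theirs, and [CLV22] already keep the dimension $O(k)$ by a refinement step.

The black-box lower bound of [CLV22] needs a comment. Corollary 5.2 below tolerates adversarial errors in the landmarks, and needs only $O(k\log(1/\varepsilon))$ landmarks of accuracy $\Theta(\varepsilon)$. Hence a lower bound of order $dk^{1.5}/\varepsilon$ cannot extend to algorithms of our kind when $\log(1/\varepsilon)=o(\sqrt k)$.

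Wang, Zhang and Vinayak [WZV25] treat general classes and noisy labels through a task-eluder dimension, which bounds the number of representation updates. For linear representations that number is nearly linear in $k$, as it is here. Their algorithm calls multi-task empirical risk minimization, which is a nonconvex problem, and their bounds for noisy labels scale as $1/\varepsilon^2$. Lifelong linear bandits are studied in [DWZ26]. When all tasks are available at once, the theory goes back to [Bax00]. Efficient methods for that setting, such as [TJJ21, DDF26], have guarantees that depend on the conditioning of the tasks.

**Online low-rank approximation.** Bhaskara et al. [BLVZ19] use residual-based sampling for online column selection and PCA. Our sketch is a variant of Frequent Directions [Lib13, GLPW16] that divides the eigenvalues where the original subtracts from them. Charging the shrinkage to the complement of $V$ follows the analysis of that algorithm. The log-determinant potential is standard in online learning, for example in [APS11].

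**Learning halfspaces.** Our single-task routines use the localization ideas of [BBZ07, BL13, ABL17] and the linear programming normalization of [PV13]. We analyze them in full because we need a bound with no logarithmic loss when the target lies slightly outside the search space. The label lower bound is the packing argument of [KMT93].

## 4 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $P_W$ for the orthogonal projection onto a subspace $W$. For $M\succ0$, let $\|x\|_{M^{-1}}=(x^\top M^{-1}x)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Besides Chernoff bounds and elementary information theory, we use two known facts.

**Fact 4.1** ([LV07, KLT09]; see also [BL13]). *There is an absolute constant $\kappa\ge2$ with the following property. If $x$ is isotropic log-concave and $u,u'$ are orthonormal, then the density $f$ of $(\langle u,x\rangle,\langle u',x\rangle)$ satisfies*
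$$f(z)\ge1/\kappa\ \text{ when }\|z\|_\infty\le1/\kappa,\qquad f(z)\le\kappa e^{-\|z\|/\kappa}\ \text{ for all }z.$$

In particular, one-dimensional marginals have bounded densities and exponential tails. Also, two unit vectors $w,a$ disagree on a double wedge of angle at most $\frac\pi2\|w-a\|$, so
$$\Pr[\operatorname{sign}\langle w,x\rangle\ne\operatorname{sign}\langle a,x\rangle]\le C\|w-a\|.\tag{1}$$
For the standard Gaussian, this probability is exactly the angle divided by $\pi$.

**Fact 4.2** ([VC71]). *For every $\alpha>0$ there are $c_\alpha,C_\alpha>0$ with the following property. For a class of VC dimension at most $r\ge1$ and $n\ge C_\alpha r$ independent samples, all empirical frequencies are within $\alpha$ of their probabilities, except with probability $e^{-c_\alpha n}$.*

## 5 Problem Definition

### 5.1 Lifelong Learning and Its Cost

The task sequence is fixed in advance and hidden from the learner, which knows $d,k,m,\varepsilon,\delta$. During task $t$, the learner draws examples of that task until it decides to stop. It then outputs a classifier $h_t$, whose error is $\Pr_{x\sim D_t}[h_t(x)\ne\operatorname{sign}\langle a_t,x\rangle]$. It cannot draw from task $t$ again. If it draws $n_t$ examples of task $t$, its cost is $\sum_t n_t$.

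An *active* learner receives its points unlabeled and may request their labels. A learner *with revisits* may sample the tasks in any order and outputs its classifiers at the end. The only nontrivial computations in our algorithms are linear programs and eigendecompositions of polynomial size.

### 5.2 Algorithm: Residual-Based Selection of Landmark Tasks

**The sketch.** The state is a matrix $M\succeq I$ with $\operatorname{rank}(M-I)<2k$. The current representation is $W=\operatorname{range}(M-I)$. Since $P_{W^\perp}\preceq M^{-1}\preceq I$,
$$\operatorname{dist}(x,W)\le\|x\|_{M^{-1}}\le\|x\|.\tag{2}$$

To *insert* a unit vector $v$ at scale $\tau$, form $M^+=M+vv^\top/\tau^2$.

- If $M^+$ has fewer than $2k$ eigenvalues greater than $1$, it is the new state, and we set $\mu=1$.
- Otherwise it has exactly $2k$ such eigenvalues. Let $\mu$ be the smallest of them, and divide all $2k$ of them by $\mu$.

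In both cases the new state $M'$ is valid and satisfies $M^+/\mu\preceq M'\preceq M^+$. Define $\phi(x)=\ln(1+x^2/\tau^2)$.

**Lemma 5.1 (Residual Bound).** *Insert unit vectors $v_1,\dots,v_s$ into a state $M_0$, obtaining states $M_j$ and factors $\mu_j$. For any subspace $V$ of dimension at most $k$, let*
$$\Gamma=\operatorname{tr}\big(P_{V^\perp}(M_0-I)\big)+\sum_j\phi(\operatorname{dist}(v_j,V)).$$
*Then $k\sum_j\ln\mu_j\le\Gamma$, and*
$$\sum_j\phi\big(\|v_j\|_{M_{j-1}^{-1}}\big)\le2k\ln\Big(1+\frac1{2k\tau^2}\sum_j\|v_j\|^2_{M_0^{-1}}\Big)+2\Gamma.$$

**Corollary 5.2.** *If $M_0=I$ and $\tau\le1$, then, with $W_j=\operatorname{range}(M_j-I)$,*
$$\sum_j\phi(\operatorname{dist}(v_j,W_{j-1}))\le2k\ln\frac{10}{\tau^2}+\frac s{10}+2\sum_j\phi(\operatorname{dist}(v_j,V)).$$
*In particular, if each $v_j$ is within $\tau/4$ of $V$ and at distance at least $\tau$ from $W_{j-1}$, then $s\le5k\ln(10/\tau^2)$.*

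**Fitting and testing.** Fix a sufficiently large absolute constant $K\geq 2$, larger in particular than the constant in (1). The following routines draw fresh examples from the current task, whose normal is $a$.

The routine $\mathrm{Fit}(W,\gamma,b)$ draws $n=\lceil Kb/\gamma\rceil$ examples and solves the linear program
$$\min_{w\in W}\ F(w)=\sum_i\max\{0,-y_i\langle w,x_i\rangle\}\qquad\text{subject to}\quad\ell(w)=1,$$
where $\ell(w)=\frac1n\sum_iy_i\langle w,x_i\rangle$. It returns the normalized solution, or an arbitrary unit vector if the program is infeasible.

Its *local version* also receives a unit vector $u$ and a radius $\eta$. It discards the points with $|\langle u,x\rangle|>K\eta$ without labeling them, and uses $\ell(w)=\langle u,w\rangle$.

**Lemma 5.3 (Fitting).** *Let $b\ge\max\{1,\dim W\}$ and $\operatorname{dist}(a,W)\le\gamma$. With probability at least $1-e^{-b}$, the output of $\mathrm{Fit}(W,\gamma,b)$ is within $K\gamma$ of $a$. The same holds for the local version if $\|u-a\|\le\eta$ and $\gamma\le\eta\le1/4$.*

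The routine $\mathrm{Test}(w,\eta,b)$ draws $n=\lceil Kb/\eta\rceil$ points and labels those with $|\langle w,x\rangle|\le\eta$. It accepts if $w$ misclassifies at most $n\eta/(4\kappa^3)$ of the labeled points.

**Lemma 5.4 (Testing).** *Let $w$ be a unit vector, $\eta\le1$ and $b\ge1$. With probability at least $1-e^{-b}$, the test accepts if $\|w-a\|\le\eta/K$ and rejects if $\|w-a\|>\eta$.*

**Algorithm 1: Residual-Based Selection of Landmark Tasks**

1. Set $\eta=\varepsilon/K$, $\tau=\eta/K^2$, $b_0=2k+\ln(1/\delta)$ and $M=I$.
2. For each task, run rounds with budgets $b=b_0,2b_0,4b_0,\dots$ until a classifier is output. In each round:
   - With probability $\min\{1,b/d\}$, make the task a landmark. Compute $v=\mathrm{Fit}(\mathbb R^d,\tau/(200K),d+b_0)$, insert $v$ at scale $\tau$, and output $v$.
   - Otherwise compute $w=\mathrm{Fit}(W,\tau,b)$, and output $w$ if $\mathrm{Test}(w,\eta,b)$ accepts.

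The random selection handles tasks with intermediate residuals, on which the test is unpredictable. Whatever such a task costs in expectation, it has a proportional chance of improving the representation. All proofs are in Appendix A.

## A Missing Proofs

### A.1 The Sketch

**Proof of Lemma 5.1.** Let the columns of $Q$ be an orthonormal basis of $V^\perp$, and put $G(M)=\ln\det(Q^\top MQ)$. Then $G\ge0$ on all states, and $G(M_0)\le\operatorname{tr}(P_{V^\perp}(M_0-I))$.

By the matrix determinant lemma and $Q^\top MQ\succeq I$, adding $vv^\top/\tau^2$ increases $G$ by at most
$$\ln(1+\|Q^\top v\|^2/\tau^2)=\phi(\operatorname{dist}(v,V)).$$

Now suppose that $M^+$ is shrunk to $M'$ with $\mu>1$. The space $\operatorname{range}(M^+-I)$ has dimension $2k$, so it meets $V^\perp$ in at least $k$ dimensions. On this intersection, $x^\top M^+x=\mu\,x^\top M'x$. Also $M^+\succeq M'$. By the Courant–Fischer theorem, all generalized eigenvalues of the pair $(Q^\top M^+Q,\,Q^\top M'Q)$ are at least $1$, and at least $k$ of them are at least $\mu$. So $G$ decreases by at least $k\ln\mu$. Summing over the insertions gives $k\sum_j\ln\mu_j\le\Gamma$.

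Next consider $\ln\det M$. The $j$-th addition increases it by exactly $\phi(\|v_j\|_{M_{j-1}^{-1}})$, and the shrinking decreases it by exactly $2k\ln\mu_j$. Hence
$$\sum_j\phi\big(\|v_j\|_{M_{j-1}^{-1}}\big)\le\ln\det N+2\Gamma,\qquad N=M_0^{-1/2}M_sM_0^{-1/2}.$$

On $\ker(M_s-I)$ we have $x^\top M_sx\le x^\top M_0x$, so fewer than $2k$ eigenvalues of $N$ exceed $1$. Since $M_s\preceq M_0+\sum_jv_jv_j^\top/\tau^2$, their total excess over $1$ is at most $\sum_j\|v_j\|_{M_0^{-1}}^2/\tau^2$. Concavity of the logarithm gives the stated bound on $\ln\det N$. ∎

**Proof of Corollary 5.2.** Combine Lemma 5.1 with (2) and
$$1+\frac s{2k\tau^2}\le\frac{10}{\tau^2}\Big(1+\frac s{20k}\Big)\le\frac{10}{\tau^2}\,e^{s/(20k)}.$$
Under the additional hypotheses, this gives $(\ln2-\frac1{10}-\frac18)s\le2k\ln(10/\tau^2)$, which implies the last claim. ∎

### A.2 Fitting and Testing

In this subsection, $c$ and $C$ do not depend on $K$.

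**Proof of Lemma 5.3.** The claim is trivial if $K\gamma\ge2$, so assume $\gamma<2/K$. Let $U=W+\operatorname{span}(a)$ and $w^*=P_Wa$. Then $\dim U\le2b$, $\|w^*-a\|\le\gamma$, and $n\gamma\ge Kb$. We show that each of the following fails with probability at most $2e^{-cn\gamma}$.

1. $\ell(a)\ge c$, and $|\ell(w)|\le C\|w\|$ for all $w\in U$.
2. $F(w^*)\le Cn\gamma^2$.
3. For every unit $q\in U\cap a^\perp$, at least $cn\gamma$ retained points satisfy $0<\langle a,x\rangle\le\gamma$ and $\langle q,x\rangle\le-1/(2\kappa)$.

For large $K$, the total failure probability is then at most $6e^{-cKb}\le e^{-b}$.

*Property 1.* This is immediate in the local version. Otherwise $\ell(a)=\frac1n\sum_i|\langle a,x_i\rangle|$. Each term exceeds $1/(2\kappa)$ with constant probability, so a Chernoff bound gives $\ell(a)\ge c$.

For a fixed unit $w$, we have $\mathbb E\exp(|\langle w,x\rangle|/C)\le e$. Hence $\sum_i|\langle w,x_i\rangle|\le3Cn$ except with probability $e^{-2n}$. Take a union bound over a $\frac12$-net of the unit sphere of $U$, of size at most $5^{2b}\le e^n$. The norm of $\ell$ on $U$ is at most twice its maximum absolute value on the net.

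*Property 2.* Let $Z=\max\{0,-y\langle w^*,x\rangle\}$, and let $z$ be the projection of $x$ onto a plane containing $a$ and $w^*$. The variable $Z$ vanishes outside a double wedge of angle at most $\pi\gamma/2$. Inside it, $Z\le|\langle w^*-a,x\rangle|\le\gamma\|z\|$. By Fact 4.1,
$$\mathbb Ee^{Z/(2\kappa\gamma)}\le1+\pi\gamma\int_0^\infty\kappa e^{-r/(2\kappa)}\,r\,dr\le e^{C\gamma}.$$
Markov's inequality gives $\sum_iZ_i\le2\kappa(C+1)n\gamma^2$ except with probability $e^{-n\gamma}$. Discarding points can only decrease the sum.

*Property 3.* Let $B$ be the set of $x$ that would be retained and satisfy $0<\langle a,x\rangle\le\gamma$. Then $\Pr[B]\le C\gamma$. For each $q$, Fact 4.1 shows that the two inequalities in Property 3 hold together with probability at least $\gamma/(2\kappa^2)$.

In the local version, write $u=\cos\psi\;a+\sin\psi\;u'$ with a unit $u'\perp a$ and $|\sin\psi|\le\eta$. A discarded point with $0<\langle a,x\rangle\le\gamma$ has $|\langle u',x\rangle|>K-1$. Such points have total probability at most $2\gamma\kappa^2e^{-(K-1)/\kappa}\le\gamma/(4\kappa^2)$. So in both versions,
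$$\Pr\big[x\in B,\ \langle q,x\rangle\le-1/(2\kappa)\big]\ge\gamma/(4\kappa^2).$$

By a Chernoff bound, at least $cn\gamma\ge cKb$ points fall in $B$. Conditionally on $B$, each event $\{\langle q,x\rangle\le-1/(2\kappa)\}$ has at least constant probability. These events form a class of VC dimension at most $3b$. Applying Fact 4.2 to the points in $B$ proves Property 3.

*Conclusion.* Assume all three properties. Since $\gamma<2/K$, Property 1 gives $\ell(w^*)\ge c$ for large $K$, so $w^*/\ell(w^*)$ is feasible. It also shows that every feasible vector has norm at least $1/C$. By Property 2 and homogeneity, the normalized optimum $\hat w$ satisfies $F(\hat w)\le Cn\gamma^2$.

Let $\theta$ be the angle between $\hat w$ and $a$. If $\sin\theta>0$, write $\hat w=\cos\theta\;a+\sin\theta\;q$ with $q$ as in Property 3. Each point counted there has label $+1$ and contributes at least $\sin\theta/(2\kappa)-\gamma$ to $F(\hat w)$. Therefore $\sin\theta\le C\gamma$.

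Finally, $\ell(\hat w+a)\ge\ell(a)\ge c$, so $\|\hat w+a\|\ge c/C$. The identity $2\sin\theta=\|\hat w-a\|\,\|\hat w+a\|$ now gives $\|\hat w-a\|\le C\gamma\le K\gamma$. ∎

**Proof of Lemma 5.4.** Let $p$ be the probability that a point is labeled and misclassified, and put $p_0=\eta/(4\kappa^3)$. If $\|w-a\|\le\eta/K$, then $p\le p_0/2$ by (1), for large $K$.

If $\|w-a\|>\eta$, the angle between $w$ and $a$ exceeds $\eta$. In a plane containing them, the error region contains a sector of angle $\eta$ and radius $1/\kappa$ with one side on the line $\langle w,x\rangle=0$. Every point of this sector is labeled, so $p\ge2p_0$.

In either case, a Chernoff bound gives failure probability at most $e^{-cnp_0}\le e^{-b}$. ∎

### A.3 Proof of Theorem 2.2

We prove the general statement with $c_0=1/(10K^3)$, so that $c_0\varepsilon=\tau/10$. Let $V$ attain the minimum in $\Lambda_k$. Let $S$ be the set of landmark tasks. For $t\in S$, let $v_t$ be the inserted vector and $e_t=\|v_t-a_t\|$.

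**Accuracy.** On a given task, the probability that some round accepts a vector farther than $\eta$ from $a_t$ is at most $\sum_{i\ge0}e^{-2^ib_0}\le2e^{-b_0}$. A landmark fit is within $\tau/200\le\eta$ of $a_t$, except with probability $e^{-b_0}$. So the output is within $\eta$ of $a_t$ except with probability $3e^{-b_0}\le\delta$. By (1), its error is then at most $\varepsilon$.

**Cost in terms of landmarks.** A round that does not select the task has $b<d$ and costs $O(b/\varepsilon)$ examples. That round, if reached, selects the task with probability $b/d$. A landmark fit costs $O((d+b_0)/\varepsilon)$. Summing over rounds and tasks,
$$\mathbb E\sum_tn_t\le\frac{C(d+b_0)}\varepsilon\,\mathbb E|S|.\tag{3}$$
If $b_0\ge d$, the theorem follows from $|S|\le m$. Assume from now on that $b_0<d$.

**Tasks with small residuals.** Let $g_t=\operatorname{dist}(a_t,W)$ when task $t$ arrives. Split $S$ into $S_{\rm near}$, where $g_t\le\tau$, and $S_{\rm far}$, where $g_t>\tau$.

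If $g_t\le\tau$, Lemmas 5.3 and 5.4 show that a round with budget $b$ ends without an output with probability at most $2e^{-b}$. Such a task is therefore selected with probability at most
$$\frac{b_0}d\Big(1+\sum_{i\ge0}2^{i+2}e^{-2^ib_0}\Big)\le\frac{2b_0}d.$$
Hence $\mathbb E|S_{\rm near}|\le2mb_0/d$.

**Tasks with large residuals.** The routine $\mathrm{Fit}(\mathbb R^d,\gamma,b)$ depends only on the ratio $b/\gamma$. We may thus apply Lemma 5.3 to a landmark fit with both parameters multiplied by any $x\ge1$. Conditionally on the history before the fit, this gives $\Pr[e_t>x\tau/200]\le e^{-x}$. Integrating,
$$\mathbb E\sum_{t\in S}e_t\le\frac\tau{100}\,\mathbb E|S|.$$

The function $\phi$ is $(1/\tau)$-Lipschitz, and $\phi(x)\le\frac1{100}+2\ln_+(10x/\tau)$. Replacing $v_t$ by $a_t$ on both sides of Corollary 5.2 therefore gives
$$|S_{\rm far}|\ln2\le\sum_{t\in S}\phi(g_t)\le2k\ln\frac{10}{\tau^2}+0.12\,|S|+4\Lambda_k+\frac3\tau\sum_{t\in S}e_t.$$
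Take expectations and use $\ln2-0.15>\frac12$. This yields
$$\tfrac12\,\mathbb E|S_{\rm far}|\le2k\ln\frac{10}{\tau^2}+4\Lambda_k+0.15\,\mathbb E|S_{\rm near}|.$$
Thus $\mathbb E|S|\le\min\{m,\ C(k\log(1/\varepsilon)+\Lambda_k+mb_0/d)\}$. Substituting into (3) completes the proof. ∎

### A.4 Proof of Theorem 2.3

The hard sequence introduces each direction of $V$ with weight about $\varepsilon$, and then repeatedly doubles that weight. Each doubling makes $\Omega(d)$ further bits relevant, and earlier tasks reveal little about those bits. We first bound the information in one example.

**Lemma A.1.** *Let $\|\bar a\|\ge1$ and $0<\rho\le1/2$. There is a conditional distribution $Q(y\mid x)$, depending only on $\bar a$ and $\rho$, such that every $a$ with $\|a-\bar a\|\le\rho$ satisfies*
$$\mathbb E_{x\sim N(0,I)}\ln\frac1{Q(\operatorname{sign}\langle a,x\rangle\mid x)}\le2\rho.$$

**Proof.** Let $Q$ assign probability $q(x)=\frac12e^{-|\langle\bar a,x\rangle|/\rho}$ to the label opposite to $\operatorname{sign}\langle\bar a,x\rangle$. Since $-\ln(1-q)\le2q$, the points where $a$ and $\bar a$ agree contribute at most $2\,\mathbb Eq(x)\le2\rho/\sqrt{2\pi}\le\rho$.

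The angle between $a$ and $\bar a$ is at most $\arcsin\rho$, so they disagree with probability at most $\rho/2$. Let $z$ be the projection of $x$ onto a plane containing them. At a point of disagreement, $|\langle\bar a,x\rangle|\le\rho\|z\|$, so the logarithmic loss is at most $\ln2+\|z\|$. The length $\|z\|$ is independent of the direction of $z$ and has mean $\sqrt{\pi/2}$. These points therefore contribute at most $\frac\rho2(\ln2+\sqrt{\pi/2})\le\rho$. ∎

**A block of tasks.** Put $\rho=20\varepsilon$. Fix integers $1\le p\le d-1$ and $1\le J\le\log_2(1/\rho)$. Let $u_0$ be the first coordinate vector. Let $\xi_1,\dots,\xi_J$ be independent and uniform in $\{\pm p^{-1/2}\}^p$, placed in the next $p$ coordinates. A *block* consists of the $J$ tasks with unnormalized normals
$$a_i=u_0+2^i\rho\,\zeta\quad(i=1,\dots,J),\qquad\text{where }\zeta=\sum_{j=1}^J2^{-j}\xi_j.$$
They lie in $\operatorname{span}(u_0,\zeta)$ and have norms in $[1,\sqrt2]$. The coefficient of $\xi_j$ in $a_i$ is $2^{i-j}\rho$.

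Consider a sequence of independent blocks, possibly truncated. Fix one block, and let $n_i$ be the number of examples drawn from its $i$-th task. We may assume that all expected sample sizes are finite. We claim that, for every task $j$ of the block that is presented,
$$\sum_{i\le j}2^{i-j}\,\mathbb En_i\ge\frac p{12\rho}.\tag{4}$$

Let $\mathcal R$ consist of the learner's internal randomness and all sign vectors of all blocks except $\xi_j$. Let $\Pi$ be the sequence of examples drawn up to the output of $h_j$. We bound the mutual information $\mathsf I(\xi_j;\Pi\mid\mathcal R)$ from both sides.

**Upper bound on the information.** Apply the chain rule, padding $\Pi$ with a dummy symbol after it ends. The past and $\mathcal R$ determine whether another example is drawn, and from which task. Its point $x$ is independent of the past and of all sign vectors. If the task belongs to another block, its label carries no information about $\xi_j$.

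If it is task $i$ of this block, its normal is within $2^{i-j}\rho$ of the vector $\bar a$ obtained by replacing $\xi_j$ with $0$. This vector is determined by $\mathcal R$ and has norm at least $1$. The conditional entropy of the label is at most its expected logarithmic loss under the distribution of Lemma A.1. That lemma holds for every value of $\xi_j$, so the example contributes at most $2\cdot2^{i-j}\rho$, whatever the past. Hence
$$\mathsf I(\xi_j;\Pi\mid\mathcal R)\le2\rho\sum_{i\le j}2^{i-j}\,\mathbb En_i.$$

**Lower bound on the information.** Given $\mathcal R$, each value of $\xi_j$ determines a candidate for $a_j$. Let $\hat\xi$ give the candidate $\hat a$ whose halfspace disagrees least with $h_j$. If $h_j$ has error at most $\varepsilon$, then the angle $\theta$ between $\hat a$ and $a_j$ is at most $2\pi\varepsilon$.

Both vectors lie in the hyperplane $\langle u_0,\cdot\rangle=1$. Comparing two expressions for the area of the triangle $0,\hat a,a_j$ gives
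$$\|\hat a-a_j\|\le\|\hat a\|\,\|a_j\|\sin\theta\le4\pi\varepsilon.$$
If $\hat\xi$ and $\xi_j$ differ in a fraction $f$ of their coordinates, then $\|\hat a-a_j\|=2\rho\sqrt f$. So $f\le(\pi/10)^2<1/10$. Including the failure probability of the learner, $\mathbb Ef\le1/5$.

Let $H_2$ be the binary entropy function in nats. Fano's inequality for each coordinate and concavity of $H_2$ give
$$\mathsf I(\xi_j;\Pi\mid\mathcal R)\ge p\,(\ln2-H_2(1/5))\ge p/6.$$
This proves (4).

**Summing over tasks.** Sum (4) over the presented tasks of all blocks. Since $\sum_{j\ge i}2^{i-j}\le2$, a sequence containing $m'$ such tasks costs at least
$$\frac{pm'}{24\rho}=\frac{pm'}{480\varepsilon}\tag{5}$$
examples in expectation. We apply (5) twice.

- Take $k-1$ blocks with $p=d-1$ and $J=\lfloor\log_2(1/\rho)\rfloor=\Theta(\log(1/\varepsilon))$. Truncate the sequence to $m$ tasks, or pad it with tasks of normal $u_0$. The normals span at most $k$ dimensions, and the cost is $\Omega(d\min\{m,k\log(1/\varepsilon)\}/\varepsilon)$.
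- Take $m$ blocks with $p=k-1$ and $J=1$. All normals lie in the first $k$ coordinates, and the cost is $\Omega(mk/\varepsilon)$.

In each case, some fixed sequence costs at least the average. The larger of the two bounds is at least half their sum. ∎

### A.5 Proof of Theorem 2.4

**Lower bound.** Use both constructions above with $J=1$. Each sign vector then affects only one task. The proof of (5) applies with $\Pi$ equal to the entire transcript, in whatever order the tasks are sampled.

**Algorithm.** Start with $M=I$ and make passes $i=1,\dots,J$, where now $J=\lceil\log_2(K/\varepsilon)\rceil$. In pass $i$, put
$$\eta=2^{-i},\qquad\tau=\eta/K^2,\qquad b_i=2k+\ln(m/\delta)+J-i.$$
Let $\beta\le1/10$ be a constant fixed below. For each task, compute $w=\mathrm{Fit}(W,\tau,b_i)$.

- If $\mathrm{Test}(w,\eta,b_i)$ accepts and $\|w\|_{M^{-1}}\le2\eta$, keep $w$ as the estimate.
- Otherwise keep $v=\mathrm{Fit}(\mathbb R^d,\beta\tau/K,d+b_i)$, and insert it at scale $\tau$.

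After the pass, replace $M$ by $(I+M)/2$.

Except with probability $3m\sum_ie^{-b_i}\le\delta$, every call meets its guarantee in Lemma 5.3 or 5.4. Assume this event. All estimates from the last pass then have error at most $\varepsilon$.

**Number of insertions.** Let $A=14K^2$. We show by induction that each pass starts from a state $M_0$ with
$$\operatorname{tr}(P_{V^\perp}(M_0-I))\le k/2,\qquad\|a_t\|_{M_0^{-1}}\le A\tau\ \text{ for all }t.\tag{6}$$
This holds in the first pass, where $M_0=I$ and $A\tau=7$.

A task that causes an insertion has $\|a_t\|_{M^{-1}}>\tau$ just before it. Indeed, a rejection implies $\operatorname{dist}(a_t,W)>\tau$. An acceptance with $\|w\|_{M^{-1}}>2\eta$ implies $\|a_t\|_{M^{-1}}>\eta$.

The inserted vector is within $\beta\tau$ of $a_t$. So it satisfies $\|v\|_{M^{-1}}\ge0.9\tau$ and $\|v\|_{M_0^{-1}}\le(A+1)\tau$. If the pass has $s$ insertions, Lemma 5.1 gives
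$$\frac s2\le2k\ln\Big(1+\frac{(A+1)^2s}{2k}\Big)+k+\frac s{50}.$$
Hence $s\le C_1k$, for a constant $C_1$ independent of $\beta$. Fix $\beta^2=\min\{1/100,\,1/(2C_1)\}$. Then $\Gamma\le k/2+\beta^2s\le k$, and Lemma 5.1 gives $\prod_j\mu_j\le e$.

**The next pass.** Each insertion raises the trace in (6) by at most $\beta^2$. The trace is therefore at most $k$ at the end of the pass, and at most $k/2$ after averaging with $I$.

Every task satisfies $\|a_t\|_{M^{-1}}\le3\eta$ at some moment of the pass. This is clear if $w$ is kept. Otherwise it holds just after the rank-one addition, because $\|v\|_{(M^+)^{-1}}\le\tau$. Later additions do not increase this norm. The shrinking steps multiply it by at most $\sqrt e$ in total, and the averaging by at most $\sqrt2$. It therefore ends at most $7\eta=A\tau/2$. Since $\tau$ is halved, (6) holds for the next pass.

Pass $i$ thus uses $O(2^i(d\min\{m,k\}+mb_i))$ examples. Summing over $i\le J$ proves the theorem. ∎

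### A.6 Proof of Theorem 2.5

**Algorithm.** Put $\eta_i=2^{-i}$, $\gamma_i=\eta_i/K^2$, $J=\lceil\log_2(K/\varepsilon)\rceil$ and $\tau=\gamma_J$. Let $b=2k+\ln(C_2mJ/\delta)$ for a large constant $C_2$, and start with $M=I$.

For each task, we compute unit vectors $u_2,\dots,u_J$ with $\|u_i-a_t\|\le\eta_i$. Step $2$ uses the ordinary version of Fit. Each step $i>2$ uses the local version with center $u_{i-1}$ and radius $\eta_{i-1}$.

In step $i$, compute $w=\mathrm{Fit}(W,\gamma_i,b)$. If $\mathrm{Test}(w,\eta_i,b)$ accepts, set $u_i=w$. Otherwise set $u_i=\mathrm{Fit}(\mathbb R^d,\gamma_i,d+b)$.

If any test rejected, perform $\lceil\log_2(10K^2)\rceil$ further steps directly in $\mathbb R^d$. They produce a vector $v$ within $\tau/10$ of $a_t$, which we insert at scale $\tau$. Finally, output $u_J$.

**Cost of a call.** Consider a call in step $i$ whose last argument is $b'$. It draws $O(2^ib')$ points and labels each with probability $O(2^{-i})$. By a Chernoff bound, it uses $O(b')$ labels except with probability $e^{-b'}$.

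There are $O(mJ)$ calls. So with probability at least $1-\delta$, all of them satisfy this label bound and their guarantees in Lemmas 5.3 and 5.4. Assume this event. Induction on $i$ gives $\|u_i-a_t\|\le\eta_i$, so all outputs have error at most $\varepsilon$.

**Number of calls in $\mathbb R^d$.** A rejection in step $i$ implies $\operatorname{dist}(a_t,W)>\gamma_i$. If task $t$ has $q_t\ge1$ rejections, the first occurs in a step $i\le J-q_t+1$. Hence $\operatorname{dist}(a_t,W)>2^{q_t-1}\tau$, and its inserted vector satisfies
$$\phi(\operatorname{dist}(v,W))\ge\ln(1+0.81\cdot4^{q_t-1})\ge q_t/2.$$

Let $q=\sum_tq_t$, and let $s\le q$ be the number of insertions. Corollary 5.2 gives
$$q/2\le2k\ln(10/\tau^2)+0.12\,s.$$
Since also $q\le mJ$, we obtain $q=O(\min\{m,k\}\log(1/\varepsilon))$. There are $O(q)$ calls in $\mathbb R^d$, so the number of labels is $O(mJb+q(d+b))$, as claimed.

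Within a task, the numbers of points drawn form a geometric series. The total is therefore $O((ds+mb)/\varepsilon)$, where $s\le\min\{m,q\}$.

**Lower bound.** Take Gaussian distributions. For $r\ge2$, the unit sphere of $\mathbb R^r$ contains at least $(c/\varepsilon)^{r-1}$ vectors with pairwise angles greater than $2\pi\varepsilon$. Draw normals independently and uniformly from such a set.

A classifier of error at most $\varepsilon$ identifies its normal. Given the other normals, only the labels of that task carry information about it, and each carries at most $\ln2$. Fano's inequality shows that each such task needs $\Omega(r\log(1/\varepsilon))$ labels in expectation, in any order of access.

Apply this to $\min\{m,k\}$ tasks with $r=d$, and separately to $m$ tasks with $r=k$. In the first case, if $m>k$, use only $k-1$ random tasks and give all the others one fixed normal. Both sequences satisfy Assumption 2.1, and the larger of the two bounds proves the claim. ∎

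## B Conclusion

We determined the sample complexity of lifelong learning for halfspaces in a shared subspace, up to absolute constants for constant confidence on each task. Residual-based selection attains it in polynomial time with a representation of dimension below $2k$. The cost of acquiring the representation is linear in $k$, and seeing each task only once multiplies that cost by $\Theta(\log(1/\varepsilon))$ once $m\ge k\log(1/\varepsilon)$.

We have not determined the optimal confidence terms when $\log(m/\delta)$ is much larger than $k$. Our fitting routine also relies on noiseless labels, so the optimal rates under label noise are not addressed here.
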